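\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,mathrsfs}
\allowdisplaybreaks

\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}^{2}}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{A Fourth-Root Law for the Inertial Progressive Hedging Algorithm in Multi-stage Stochastic Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The effect of inertia on the progressive hedging algorithm (PHA) is determined for convex stochastic control problems with $N$ time steps in which the control enters the noise. With a penalty of order $N^{1/2}$ and the constant inertial parameter $1-N^{-1/4}$, accuracy $\varepsilon$ is reached in $O(N^{1/4}\log(1/\varepsilon))$ iterations under quadratic growth, and in $O(N^{1/4}/\varepsilon)$ iterations without it. The costs need not be quadratic, and convex control constraints are allowed if they are imposed in the averaging step. The first bound is shown to be optimal, in both $N$ and $\varepsilon$, among all Halpern-type relaxed inertial PHAs with a fixed penalty and nonincreasing anchoring weights. The upper bounds come from a Hilbert space theorem in which the iteration count depends on the fourth root of the Lipschitz constant, instead of the usual square root.
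\end{abstract}

\textbf{Key words:} Multi-stage stochastic variational inequality; progressive hedging algorithm; inertia; Douglas--Rachford splitting; iteration complexity.

\vspace{0.5em}

\textbf{AMS subject classifications:} 65K15; 90C15; 90C25; 93E20

\section{Introduction}

Multi-stage stochastic variational inequalities (SVIs for short) describe decisions which have to be taken while information is still arriving. They were formulated for finitely many scenarios by Rockafellar and Wets \cite{RW17}, and on general probability spaces by You and Zhang \cite{YZ}. A main source of examples in the latter setting is stochastic optimal control, since a discretization with $N$ time steps is an SVI with $N$ stages. Here $N$ grows with the required accuracy, so it matters how the work of an algorithm depends on it.

The progressive hedging algorithm (PHA for short) \cite{RW91,RS19} alternates between solving the problem scenario by scenario and averaging the results. It is a special case of Douglas--Rachford splitting, and hence of the proximal point algorithm (PPA for short), see \cite{EB92}. Recent work on finite scenario trees treats inexact and variable-metric versions \cite{BLP,ZYS} and nonconvex control problems \cite{CMP}.

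Chen, Huang and Zhang \cite{CHZ} equipped the PHA with a Halpern weight $\alpha_k$, a relaxation parameter $\beta_k\in(0,2)$ and an inertial parameter $\theta_k\in[0,1)$. They proved strong convergence, treating the inertial term as a summable perturbation. In their experiments on a discretized control problem, $\theta_k$ is capped at $1/3$ and inertia saves up to about a third of the iterations. This raises a question about their algorithm and their test problem: can inertia change the \emph{order} in $N$ of the iteration count, and what is the best order that the parameters can achieve together?

The existing theory does not suggest a gain. The classical range for the inertial PPA is $\theta<1/3$ \cite{AA01}. The results of \cite{AC20,BCH} admit a constant $\theta$ near $1$ only with $\beta=O((1-\theta)^2)$, and inertia can slow Douglas--Rachford splitting down \cite{PL}. For an $L$-smooth and $\mu$-strongly convex function, this splitting needs $O(\sqrt{L/\mu}\log(1/\varepsilon))$ iterations, and the bound is tight (Giselsson and Boyd \cite{GB}). The accelerated splitting of Patrinos, Stella and Bemporad \cite{PSB} requires a quadratic function and a penalty larger than $L$, and its bound is no better than $\sqrt{L/\mu}$. For quadratic objectives, Zhang and White \cite{ZW} observed and explained fourth-root behaviour under GMRES acceleration, although their worst case remains the square root.

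When the control enters the noise, $L$ is of order $N$, because a control which knows the future can exploit every increment of the noise. This is the discrete form of the degeneracy of pathwise control studied in \cite{AlC,DFG}. Square-root bounds therefore give at best $N^{1/2}$ iterations. On the nonanticipative controls, however, the smoothness constant $L_0$ stays bounded as $N\to\infty$.

In this paper, we shall prove that $L_0$, and not $L$, decides how much inertia the PHA tolerates. With penalty $r$, any $\theta$ such that $(1-\theta)^2r\ge32L_0$ is admissible, without under-relaxation. For a convex objective with quadratic growth constant $\mu$ on the feasible set, a suitable choice of $r$ and $\theta$ gives
\[
O\Big(\frac{L_0}{\mu}\Big(\frac{L}{L_0}\Big)^{1/4}\log\frac1\varepsilon\Big)
\]
iterations, which is $O(N^{1/4}\log(1/\varepsilon))$ for control problems. To our knowledge, no fourth-root bound was known for the PHA or for Douglas--Rachford splitting with nonquadratic objectives. We also prove a matching lower bound. If $\theta_k\le\bar\theta\le1$ and $\alpha_k$ is nonincreasing, the best worst-case iteration count of the algorithm of \cite{CHZ} on unconstrained problems has the exact order
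\begin{equation}\label{law}
\big(N^{1/4}+(1-\bar\theta)N^{1/2}\big)\log(1/\varepsilon).
\end{equation}
Thus relaxation, anchoring and inertia bounded away from $1$ improve only the constant, while inertia close to $1$ halves the exponent. Our results concern gradient mappings and exactly solved subproblems. When there are control constraints, our algorithm imposes them in the averaging step.

Section 2 collects the tools and describes the control problem. Section 3 presents the algorithm and the upper bounds. Section 4 gives the examples which show that they are sharp. The proof of the Hilbert space theorem occupies Section 5.

\section{Preliminaries}

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. The letters $c$ and $C$ denote positive absolute constants which may change from line to line.

\subsection{Convex Analysis}

Let $\mathcal H$ be a real Hilbert space. We write $\Pi_{\mathcal D}$ for the projection onto a nonempty closed convex set $\mathcal D$, and $P_{\mathcal D}$ if $\mathcal D$ is a subspace. The normal cone is $N_{\mathcal D}$, and $f^*$ is the conjugate of $f$.

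\begin{lemma}\label{standard}\cite[Theorem 18.15, Proposition 16.10]{BC}
Let $f:\mathcal H\to\mathbb R$ be convex and Fr\'echet differentiable, and let $L>0$.
\begin{enumerate}[(i)]
\item $\nabla f$ is $L$-Lipschitz if and only if
\begin{equation}\label{descent}
f(x+h)\le f(x)+\inner{\nabla f(x)}{h}+\tfrac L2\norm h^2
\end{equation}
for all $x,h$. In that case $\norm{\nabla f(x)-\nabla f(x')}^2\le L\inner{\nabla f(x)-\nabla f(x')}{x-x'}$ for all $x,x'$.
\item If $\eta=\nabla f(z)$, then $f(z)+f^*(\eta)=\inner z\eta$ and $z\in\partial f^*(\eta)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{twoconst}
Let $f\ge0$ be convex with $L$-Lipschitz gradient. Suppose that \eqref{descent} holds with $L_0>0$ in place of $L$ for all $x,h$ in a closed subspace $\mathcal H_1$. Then, for $x,x'\in\mathcal H_1$,
\begin{gather*}
\norm{\nabla f(x)}^2\le2Lf(x),\qquad \norm{P_{\mathcal H_1}\nabla f(x)}^2\le2L_0f(x),\\
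\norm{\nabla f(x)-\nabla f(x')}^2\le LL_0\norm{x-x'}^2.
\end{gather*}
\end{lemma}

\begin{proof}
For the first two estimates take $h=-\nabla f(x)/L$ and $h=-P_{\mathcal H_1}\nabla f(x)/L_0$, and use $f(x+h)\ge0$. Adding the assumed inequalities at $x$ and at $x'$ gives $\inner{\nabla f(x)-\nabla f(x')}{x-x'}\le L_0\norm{x-x'}^2$. Lemma \ref{standard}(i) then gives the third.
\end{proof}

\subsection{Multi-stage SVIs and Discretized Control Problems}

Let $(\Omega,\mathscr F,\mathbb P)$ be a complete probability space with a complete filtration $\mathscr F_0\subset\dots\subset\mathscr F_N=\mathscr F$, and put $\Delta=1/N$. Let $\cL$ be the space of square-integrable random vectors $x=(x_0,\dots,x_{N-1})$, $x_i\in\mathbb R^{n_i}$, with the inner product
\[
\inner xy=\Delta\sum_{i=0}^{N-1}\E\,x_i^{\top}y_i .
\]
The weight $\Delta$ makes $\norm{x}$ the $L^2(dt\otimes\mathbb P)$ norm of the piecewise constant control. It is absent in \cite{CHZ}, so that a penalty $r$ there corresponds to the penalty $Nr$ here.

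Let $\cN$ be the subspace of those $x$ for which every $x_i$ is $\mathscr F_i$-measurable, and let $\cM=\cN^\perp$. Then $(P_\cN x)_i=\E[x_i|\mathscr F_i]$. As in \cite{CHZ}, the constraint set is
\[
\cC=\{x\in\cL\mid x_i\in C_i\ \text{a.s.},\ i=0,\dots,N-1\}\ne\emptyset,
\]
where $C_i$ is an $\mathscr F_i$-measurable random closed convex set. The projection $\Pi_\cC$ acts pointwise and maps $\cN$ into $\cN$. Since $\norm{u-x}^2=\norm{P_\cN u-x}^2+\norm{P_\cM u}^2$ for $x\in\cN$, it follows that
\begin{equation}\label{proj}
\Pi_{\cC\cap\cN}=\Pi_\cC P_\cN .
\end{equation}
For a convex differentiable $f$ on $\cL$ and $F=\nabla f$, we consider the multi-stage SVI
\begin{equation}\label{SVI}
-F(x^*)\in N_{\cC\cap\cN}(x^*),
\end{equation}
that is, the minimization of $f$ over $\cC\cap\cN$. Put $y^*=-P_\cM F(x^*)$. By \eqref{proj}, a solution satisfies the extensive form $-F(x^*)-y^*\in N_\cC(x^*)$.

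Our control problem has a given initial state $X_0\in\mathbb R^d$ and
\begin{equation}\label{control}
\begin{split}
X_{i+1}&=X_i+\Delta(A_iX_i+B_ix_i)+\sqrt\Delta\,\Xi_ix_i,\\
f(x)&=\E\Big[\Psi(X_N)+\Delta\sum_{i=0}^{N-1}\ell_i(X_i,x_i)\Big].
\end{split}
\end{equation}
The matrices $A_i,B_i$ are $\mathscr F_i$-measurable, $\Xi_i$ is $\mathscr F_{i+1}$-measurable with $\E[\Xi_i|\mathscr F_i]=0$, and all have operator norm at most $\Gamma$. The costs $\Psi$ and $\ell_i$ may depend measurably on $\omega$. They are nonnegative and convex with $\Gamma$-Lipschitz gradients, and $f(0)<\infty$.

\begin{lemma}\label{constants}
Let $f$ be given by \eqref{control} and let $L_0=\Gamma(1+8\Gamma^2e^{2\Gamma})$.
\begin{enumerate}[(i)]
\item $f$ is convex and differentiable. It satisfies \eqref{descent} with the constant $NL_0$ on $\cL$, and with the constant $L_0$ on $\cN$.
\item Let $\gamma>0$. If every $\ell_i-\frac\gamma2|x_i|^2$ is convex, then $f$ is $\gamma$-strongly convex.
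\item Let $\gamma>0$ and $c_1=2\Gamma+2\Gamma^2/\gamma$. If $\Psi$ is $\gamma$-strongly convex, $\E[\Xi_i^\top\Xi_i|\mathscr F_i]\succeq\gamma I$ for all $i$, and $N\ge2c_1$, then $f$ is $\frac12\gamma^2e^{-2c_1}$-strongly convex on $\cN$.
\end{enumerate}
\end{lemma}

\begin{proof}
The state is affine in the control. This gives convexity and (ii). Let $Y$ be the change in the state caused by a change $h$ in the control. The sum $\sum_{i<j}\sqrt\Delta\,\Xi_ih_i$ has second moment at most $N\Gamma^2\norm h^2$. If $h\in\cN$, its terms are orthogonal and the factor $N$ can be dropped. By the discrete Gronwall inequality, $\max_j\E|Y_j|^2\le4\Gamma^2e^{2\Gamma}N\norm h^2$, again without the factor $N$ if $h\in\cN$. The gradients of the costs are square integrable by the first estimate of Lemma \ref{twoconst}, and the first-order Taylor remainder of $f$ is at most $\frac\Gamma2(2\max_j\E|Y_j|^2+\norm h^2)$. This proves (i).

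In case (iii), for $h\in\cN$,
\begin{align*}
\E|Y_{i+1}|^2&=\E|Y_i+\Delta(A_iY_i+B_ih_i)|^2+\Delta\E|\Xi_ih_i|^2\\
&\ge(1-c_1\Delta)\E|Y_i|^2+\tfrac\gamma2\Delta\E|h_i|^2 .
\end{align*}
As $(1-c_1\Delta)^N\ge e^{-2c_1}$, we obtain $\E|Y_N|^2\ge\frac\gamma2e^{-2c_1}\norm h^2$, and (iii) follows.
\end{proof}

The test problem \cite[Example 2]{CHZ}, with a fixed number of coin tosses per time step, is of type (iii). There $A_i=1$, $B_i=-1$, $\gamma=1$ and $C_i=[0,1]$.

\section{Algorithm and Convergence Analysis}

We work under the following conditions. The third is needed only for linear convergence.
\begin{enumerate}
\item[(A1)] $f:\cL\to[0,\infty)$ is convex, $F=\nabla f$ is $L$-Lipschitz, and \eqref{SVI} has a solution $x^*$.
\item[(A2)] For all $x,h\in\cN$, \eqref{descent} holds with a constant $L_0\in(0,L]$ in place of $L$.
\item[(A3)] For some $\mu\in(0,L_0]$ and all $x\in\cC\cap\cN$, $f(x)-f(x^*)\ge\frac\mu2\norm{x-x^*}^2$.
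\end{enumerate}

We first recall the algorithm of \cite{CHZ}, with exact subproblems. Its iterates $x^k\in\cN$ and $y^k\in\cM$ can be merged into $u^k=x^k-r^{-1}y^k$, and it then reads
\begin{equation}\label{family}
\hat u^k=u^k+\theta_k(u^k-u^{k-1}),\qquad
u^{k+1}=\alpha_ku^0+(1-\alpha_k)\big[\hat u^k-\beta_kS(\hat u^k)\big],
\end{equation}
where
\begin{equation}\label{Sdef}
S(u)=z-P_\cN(2z-u),\qquad z=\big(I+r^{-1}(F+N_\cC)\big)^{-1}(u).
\end{equation}
The original PHA is the case $\alpha_k=\theta_k=0$, $\beta_k=1$. We keep only the inertial term.

\begin{algo}[Inertial PHA]\label{alg}\mbox{}

\noindent\textbf{Step 0.} Choose $r>0$, $\theta\in[0,1)$ and $x^0\in\cC\cap\cN$. Put $u^{-1}=u^0=x^0$ and $k=0$.

\noindent\textbf{Step 1.} Extrapolate: $\hat u^k=u^k+\theta(u^k-u^{k-1})$.

\noindent\textbf{Step 2.} Solve $z^{k+1}+r^{-1}F(z^{k+1})=\hat u^k$.

\noindent\textbf{Step 3.} Average and project: $w^{k+1}=\Pi_\cC P_\cN(2z^{k+1}-\hat u^k)$.

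\noindent\textbf{Step 4.} Put $u^{k+1}=\hat u^k+w^{k+1}-z^{k+1}$, increase $k$ by one and go to Step 1.
\end{algo}

\begin{remark}\label{same}
If $\cC=\cL$, Algorithm \ref{alg} is exactly \eqref{family} with $\alpha_k=0$, $\beta_k=1$, $\theta_k=\theta$ and $y^0=0$. Otherwise the constraint has been moved from the subproblem to the averaging step. By \eqref{proj}, the result is the inertial Douglas--Rachford iteration \cite{BCH} for $F$ and $N_{\cC\cap\cN}$. For problem \eqref{control}, Step 2 splits into one unconstrained deterministic problem per scenario, and every $w^k$ is a feasible nonanticipative control. We do not know whether the bounds below remain true when the constraint is kept in the subproblem.
\end{remark}

Define
\[
u^*=x^*+r^{-1}F(x^*),\qquad \bar w^k=\frac1k\sum_{j=1}^kw^j,\qquad
\mathcal E_0=\norm{x^0-x^*}^2+\Big(\frac1{L_0}+\frac L{r^2}\Big)f(x^*).
\]
The multipliers $y^k=-rP_\cM u^k$ satisfy $\norm{y^k-y^*}\le r\norm{u^k-u^*}$. If $\cC=\cL$, then
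\begin{equation}\label{unorm}
\norm{u^k-u^*}^2=\norm{x^k-x^*}^2+r^{-2}\norm{y^k-y^*}^2 .
\end{equation}

\begin{theorem}\label{main}
Assume (A1), (A2) and
\begin{equation}\label{damping}
(1-\theta)^2r\ge32L_0 .
\end{equation}
Then the iterates of Algorithm \ref{alg} have the following properties for all $k\ge1$.
\begin{enumerate}[(i)]
\item $f(\bar w^k)-f(x^*)\le C(1-\theta)\big(r+\sqrt{LL_0}\big)\mathcal E_0/k$.
\item If (A3) holds as well, then
\[
\norm{w^k-x^*}^2+\norm{u^k-u^*}^2\le C\mathcal E_0e^{-ck/K},\qquad
K=(1-\theta)\frac{L_0}\mu\max\Big\{\frac r{L_0},\frac Lr\Big\}.
\]
\end{enumerate}
\end{theorem}

We postpone the proof to Section 5. It is valid for any closed subspace $\cN$ of a Hilbert space and any closed convex subset of $\cN$, with the projection onto that subset in Step 3.

\begin{remark}
The choice $r=32\sqrt{LL_0}$, $\theta=1-(L_0/L)^{1/4}$ satisfies \eqref{damping}, does not require knowledge of $\mu$, and gives $K=32(L_0/\mu)(L/L_0)^{1/4}$. This is of smaller order than the bound $\sqrt{L/\mu}$ of \cite{GB} when $L/L_0\gg(L_0/\mu)^2$. Moreover, $f$ need not be strongly convex on $\cL$, and it is not in Example \ref{ex1} below.
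\end{remark}

We now apply the theorem to the control problem.

\begin{theorem}\label{maincontrol}
Let $f$ be given by \eqref{control}, let $x^*$ solve \eqref{SVI}, and let $L_0$ be as in Lemma \ref{constants}. Run Algorithm \ref{alg} with
\[
r=32L_0\sqrt N,\qquad 0\le\theta\le1-N^{-1/4},
\]
and put $\mathcal E=\norm{x^0-x^*}^2+f(x^*)/L_0$. Then, for $k\ge1$,
\[
f(\bar w^k)-f(x^*)\le CL_0\mathcal E\,\frac{(1-\theta)\sqrt N}{k}.
\]
Under (A3), and in particular in cases (ii) and (iii) of Lemma \ref{constants},
\[
\norm{w^k-x^*}^2+\norm{u^k-u^*}^2\le C\mathcal E\exp\Big(-\frac{c\,\mu\,k}{L_0(1-\theta)\sqrt N}\Big).
\]
For $\theta=1-N^{-1/4}$, the factor $(1-\theta)\sqrt N$ equals $N^{1/4}$.
\end{theorem}

\begin{proof}
By Lemma \ref{constants}, (A1) and (A2) hold with $L=NL_0$. Strong convexity on $\cN$ and \eqref{SVI} imply (A3). Condition \eqref{damping} holds because $(1-\theta)^2\ge N^{-1/2}$. Finally $\sqrt{LL_0}=L_0\sqrt N$, $\max\{r/L_0,L/r\}=32\sqrt N$ and $\mathcal E_0\le2\mathcal E$, so both estimates follow from Theorem \ref{main}.
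\end{proof}

\section{Examples and Lower Bounds}

In this section we show that no tuning of \eqref{family} with nonincreasing $\alpha_k$ improves the linear rate of Theorem \ref{maincontrol}, and that \eqref{damping} cannot be omitted. In the first example the volatility is drawn at time $0$. The iterates depend analytically on it, and this prevents them from being small for all of its values at once.

\begin{example}\label{ex1}
Let $N\ge2$ and $m=\lfloor N/2\rfloor$. Let $\vartheta$ be uniform on $[0,2\pi]$ and let $\xi_0,\dots,\xi_{N-1}$ be uniform signs, all independent. Let $\mathscr F_i$ be generated by $\vartheta,\xi_0,\dots,\xi_{i-1}$. Put
\[
t=1+\tfrac12\cos\vartheta,\qquad
\Xi_i=\begin{cases}\sqrt t\,\xi_i,&i<m,\\ \sqrt{2-t}\,\xi_i,&m\le i<2m,\\ \xi_i,&i=2m<N.\end{cases}
\]
Consider \eqref{control} with scalar state and control, $X_0=0$, $A_i=B_i=0$, $\ell_i=0$, $\Psi(X)=X^2/2$ and $\cC=\cL$. With $\Xi=(\Xi_0,\dots,\Xi_{N-1})^\top$ we have
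\[
F(x)=\Xi\,\Xi^\top x,\qquad|\Xi|^2=N.
\]
We may take $\Gamma=2$. Since $f(x)\ge\frac14\norm x^2$ on $\cN$, we have $x^*=y^*=0$, and (A3) holds with $\mu=1/2$. The starting point is $u^{-1}=u^0=x^0=\mathbf e$, where $\mathbf e=(1,\dots,1,0,\dots,0)$ has $m$ ones.
\end{example}

The mapping $F$ sends bounded nonanticipative controls to vectors of norm $O(\sqrt N)$. We therefore measure the error, independently of $r$, by
\[
\mathrm{Err}_k=\big(\norm{x^k-x^*}^2+N^{-1}\norm{y^k-y^*}^2\big)^{1/2}.
\]
For $\bar\theta\in[0,1]$, call the parameters of \eqref{family} \emph{$\bar\theta$-admissible} if $r>0$, $\beta_k\in[0,2]$, $\theta_k\in[0,\bar\theta]$, and $\{\alpha_k\}\subset[0,1)$ is nonincreasing.

\begin{theorem}\label{lower}
Apply \eqref{family} to Example \ref{ex1} with any $\bar\theta$-admissible parameters, and let $\varrho=\max\{r,\sqrt N\}$. Then, for all $k\ge0$,
\[
\mathrm{Err}_k\ge\frac1{45}\exp\Big(-\frac{Ck}{\sqrt\varrho+(1-\bar\theta)\varrho}\Big).
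\]
\end{theorem}

The proof rests on two lemmas. The second is a form of the classical three-circles argument.

\begin{lemma}\label{growth}
Let $S$ be a linear operator of norm at most $s$ on a complex normed space, where $s>0$. Let $U^k$ satisfy the recursion \eqref{family} with this operator, with $\bar\theta$-admissible parameters, and with $U^{-1}=U^0$ of norm $1$. Then
\[
|U^k|\le2e^{k/\tau},\qquad \tau=\max\big\{(12s)^{-1/2},\,(1-\bar\theta)/(12s)\big\}.
\]
\end{lemma}

\begin{proof}
Fix $j\ge0$. Define real numbers $h_k=h_{k,j}$ by $h_j=0$, $h_{j+1}=1-\alpha_j$ and
\[
h_{k+1}=(1-\alpha_k)\big[h_k+\theta_k(h_k-h_{k-1})\big],\qquad k>j.
\]
By linearity,
\begin{equation}\label{duhamel}
U^k=U^0-\sum_{j=0}^{k-1}h_{k,j}\beta_jS\hat U^j .
\end{equation}
Put $d_k=h_k-h_{k-1}$ and $\gamma_k=\alpha_k/(1-\alpha_k)$. For $k>j$ we have
\begin{equation}\label{osc}
d_{k+1}+\gamma_kh_{k+1}=\theta_kd_k .
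\end{equation}
Multiply by $2d_{k+1}$, and use $2h_{k+1}d_{k+1}\ge h_{k+1}^2-h_k^2$ and $\gamma_k\le\gamma_{k-1}$. This gives
\[
d_{k+1}^2+\gamma_kh_{k+1}^2\le d_k^2+\gamma_{k-1}h_k^2\le\dots\le d_{j+1}^2+\gamma_jh_{j+1}^2=1-\alpha_j .
\]
Hence $|d_k|\le1$ and $|h_k|\le k-j$.

Suppose that $\bar\theta<1$ and $h_k>0$, and let $i\in[j,k)$ be the last index with $h_i\le0$. By \eqref{osc}, $d_{l+1}\le\bar\theta\max\{d_l,0\}$ for $i<l<k$. Thus $h_k\le d_{i+1}+\dots+d_k\le1/(1-\bar\theta)$. The same argument applies to $-h$. With $1/0=\infty$, we conclude that
\[
|h_{k,j}|\le\min\{k-j,\,1/(1-\bar\theta)\}.
\]

Now suppose that the assertion holds for the indices $0,\dots,k-1$. Then $|\hat U^j|\le6e^{j/\tau}$ for $j<k$. Since $\sum_{l\ge1}le^{-l/\tau}\le\tau^2$ and $\sum_{l\ge1}e^{-l/\tau}\le\tau$, \eqref{duhamel} yields
\[
|U^k|\le1+12s\,e^{k/\tau}\min\{\tau^2,\,\tau/(1-\bar\theta)\}\le2e^{k/\tau}.\qedhere
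\]
\end{proof}

\begin{lemma}\label{circles}
Let $\Phi$ be holomorphic on $\{|t|<18\}$, with $|\Phi|\le M$ and $\Phi(0)=1$. Then $\sigma:=\big(\E|\Phi(1+\frac12\cos\vartheta)|^2\big)^{1/2}\ge1/(9M)$.
\end{lemma}

\begin{proof}
Expand $\Phi\big(1+\frac14(\zeta+\zeta^{-1})\big)=\sum_{l\in\mathbb Z}a_l\zeta^l$ on $1/64\le|\zeta|\le64$. Parseval's identity gives $|a_l|\le\sigma$, and Cauchy's estimate gives $|a_l|\le64^{-|l|}M$. Hence $|a_l|\le8^{-|l|}\sqrt{\sigma M}$. At $\zeta=-2-\sqrt3$, whose modulus lies in $(1,4)$, the series equals $\Phi(0)$. Therefore $1\le\sqrt{\sigma M}\sum_l2^{-|l|}=3\sqrt{\sigma M}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
The proof has three steps.

Step 1. We reduce the iteration to two dimensions. Taking conditional expectations gives $P_\cN F(\mathbf e)=t\mathbf e$. Put $\mathbf e'=F(\mathbf e)-t\mathbf e\in\cM$. Since $F^2=NF$, we have
\[
F(\mathbf e')=(N-t)F(\mathbf e),\qquad \E[|\mathbf e'|^2\,|\,\vartheta]=mt(N-t),\qquad (I+r^{-1}F)^{-1}=I-\frac{F}{r+N}.
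\]
The last identity turns \eqref{Sdef} into $S=P_\cM+(P_\cN-P_\cM)F/(r+N)$. All these operators commute with multiplication by bounded functions of $t$. Hence $S$ acts on vectors $U_1(t)\mathbf e+U_2(t)\mathbf e'$ through the matrix
\begin{equation}\label{matrix}
S_t=\frac1{r+N}\begin{pmatrix}t&t(N-t)\\-1&r+t\end{pmatrix}.
\end{equation}
It follows that $x^k=U_1^k\mathbf e$ and $y^k=-rU_2^k\mathbf e'$, where $U^k$ satisfies \eqref{family} with the operator $S_t$ and $U^{-1}=U^0=(1,0)^\top$. The entries of $U^k$ are polynomials in $t$, and so they are defined for complex $t$. As $m/N\ge1/3$,
\begin{equation}\label{errlow}
3\,\mathrm{Err}_k^2\ge\E\Big[(U_1^k)^2+\frac{r^2}N\,t(N-t)(U_2^k)^2\Big].
\end{equation}

Step 2. We construct a function $\Phi_k$, holomorphic on $\{|t|<18\}$, such that
\begin{equation}\label{Phi}
\Phi_k(0)=1,\qquad|\Phi_k|\le2e^{k/\tau},\qquad\E|\Phi_k(t)|^2\le6\,\mathrm{Err}_k^2,
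\end{equation}
where $\tau$ is as in Lemma \ref{growth} with $s=C/\varrho$.

Let $r\le30\sqrt N$. For the norm $\max\{|U_1|,\sqrt N|U_2|\}$ on $\mathbb C^2$ and $|t|<18$, the norm of $S_t$ is at most $C/\sqrt N\le 30C/\varrho$. The first row of $S_0$ vanishes. By Lemma \ref{growth} and \eqref{errlow}, we may take $\Phi_k=U_1^k$.

Let $r>30\sqrt N$. For $|t|<18$ we have $|4t(N-t)|\le720N<r^2$. Thus
\[
\chi(t)=\frac{-2t(N-t)}{r+\sqrt{r^2-4t(N-t)}},
\]
with the principal square root, is holomorphic. It satisfies $\chi^2+r\chi+t(N-t)=0$ and $|\chi|\le2|t(N-t)|/r\le360N/r$. The quadratic equation shows that
\begin{equation}\label{left}
(1,\chi)S_t=\lambda\,(1,\chi),\qquad\lambda=\frac{t-\chi}{r+N}.
\end{equation}
Here $|\lambda|\le360/r$ and $\lambda(0)=0$. The function $\Phi_k=U_1^k+\chi U_2^k$ satisfies \eqref{family} with multiplication by $\lambda$ in place of $S$, and $\Phi_{-1}=\Phi_0=1$. This and Lemma \ref{growth} give the first two claims in \eqref{Phi}. For $t\in[\frac12,\frac32]$ we have $\chi^2\le t(N-t)$, so the third follows from \eqref{errlow}.

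Step 3. Lemma \ref{circles} and \eqref{Phi} give $\mathrm{Err}_k\ge e^{-k/\tau}/(18\sqrt6)$. Since $18\sqrt6<45$ and $\tau\ge c(\sqrt\varrho+(1-\bar\theta)\varrho)$, the theorem follows.
\end{proof}

\begin{corollary}\label{exact}
Consider all problems \eqref{control} with $N\ge2$ stages, $\Gamma=2$ and $\cC=\cL$ which satisfy (A3) with $\mu=1/2$ and $f(x^*)\le1$, and all starting points $u^{-1}=u^0=x^0\in\cN$ with $\norm{x^0-x^*}\le1$. For $0<\varepsilon\le1/100$, let $k_*$ be the least $k$ for which some $\bar\theta$-admissible parameters in \eqref{family} give $\mathrm{Err}_k\le\varepsilon$ in all these cases. Then the ratio of $k_*$ to the quantity \eqref{law} lies between two positive absolute constants.
\end{corollary}

\begin{proof}
Example \ref{ex1} belongs to the class, so Theorem \ref{lower} gives the lower bound. For the upper bound use Theorem \ref{maincontrol} with $\theta=\min\{\bar\theta,1-N^{-1/4}\}$, together with Remark \ref{same} and \eqref{unorm}. Here $L_0$ and $r^2/N$ are absolute constants, and $(1-\theta)\sqrt N=\max\{N^{1/4},(1-\bar\theta)\sqrt N\}$.
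\end{proof}

\begin{remark}
Theorem \ref{lower} holds for every admissible parameter sequence, and hence also for sequences chosen adaptively during the run. For scalar controls, the parameters in \cite[Table 1]{CHZ} correspond to $r=N^{3/2}$ and $\bar\theta=1/3$. They therefore need at least $cN^{3/2}\log(1/\varepsilon)$ iterations on Example \ref{ex1}. The theorem is a statement about the family \eqref{family} with a fixed penalty, and not about all algorithms. For instance, the rate of the projected gradient method on $\cC\cap\cN$ depends only on $L_0/\mu$.
\end{remark}

The second example shows that, for $\theta\ge1/2$, condition \eqref{damping} is necessary up to its constant if convergence is to hold for all $L$.

\begin{example}\label{ex2}
Replace $t$ by $1$ in Example \ref{ex1}, so that (A2) and (A3) hold with $L_0=\mu=1$. Fix $r>0$ and $\theta<1$ with $(1-\theta)^2r<3\theta-1$. We claim that the iterates of Algorithm \ref{alg} are unbounded for all large $N$.

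Let $\chi$ be a complex root of $\chi^2+r\chi+N-1=0$, so that \eqref{left} holds with $t=1$. The characteristic equation of $S_1$ is $(r+N)\lambda^2-(r+2)\lambda+1=0$. Hence $\lambda=\nu/(1+\nu)$ with $(N-1)\nu^2-r\nu+1=0$. For large $N$ the root $\nu$ is not real, so $|\nu|^2=1/(N-1)$ and $2\operatorname{Re}\nu=r/(N-1)$. The sequence $\Phi_k=U_1^k+\chi U_2^k$ satisfies
\[
(1+\nu)\Phi_{k+1}=(1+\theta)\Phi_k-\theta\Phi_{k-1},\qquad\Phi_{-1}=\Phi_0=1 .
\]
It is a combination of the sequences $\zeta^{-k}$, where $\zeta$ runs over the two distinct roots of $(1-\zeta)(1-\theta\zeta)=-\nu$. Both coefficients are nonzero, since neither root equals $1$. One root is $\zeta=1+\nu/(1-\theta)+\theta\nu^2/(1-\theta)^3+O(N^{-3/2})$, and
\[
|\zeta|^2=1+\frac{(1-\theta)^2r-(3\theta-1)}{(1-\theta)^3(N-1)}+O(N^{-3/2})<1
\]
for large $N$. This proves the claim.
\end{example}

\section{The Proof of Theorem \ref{main}}

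We view the iteration as a damped second-order system. Its force behaves like a gradient up to a term which lies in $\cN$ and is therefore controlled by $L_0$. Condition \eqref{damping} lets the damping absorb that term, much as in the continuous-time result of Attouch and Maing\'e \cite{AM} on cocoercive forces. The dissipated energy does not bound $\norm{w^k-x^*}$ directly. We recover this quantity from a cross term, as is done for primal--dual gradient flows in \cite{QL}.

Put
\[
\delta=1-\theta,\qquad a=L_0/r,\qquad b=\min\{a,r/L\},\qquad P=P_\cN,
\]
so that $b\le a\le\delta^2/32$. Define
\begin{align*}
D(z)&=r^{-1}\big[f(x^*+z)-f(x^*)-\inner{F(x^*)}z\big],\\
g(w)&=\begin{cases}r^{-1}\inner{F(x^*)}w,&x^*+w\in\cC\cap\cN,\\+\infty,&\text{otherwise}.\end{cases}
\end{align*}
Both functions are convex and nonnegative, and they vanish at $0$. On the domain of $g$ we have $r(D+g)=f(x^*+\cdot)-f(x^*)$. Since $D\le\norm\cdot^2/(2b)$ on $\cL$ and $D\le a\norm\cdot^2/2$ on $\cN$, passing to conjugates gives
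\begin{equation}\label{conj}
b\norm\eta^2\le2D^*(\eta),\qquad\norm{P\eta}^2\le2aD^*(\eta),\qquad\eta\in\cL .
\end{equation}
By Lemma \ref{twoconst}, for $w,w'\in\cN$,
\begin{equation}\label{grad}
\norm{P\nabla D(w)}^2\le2aD(w),\qquad\norm{\nabla D(w)-\nabla D(w')}^2\le\frac ab\norm{w-w'}^2 .
\end{equation}

From now on, unless stated otherwise, $z^k,w^k,u^k$ stand for $z^k-x^*$, $w^k-x^*$, $u^k-u^*$. For $k\ge1$ let
\[
\eta^k=\nabla D(z^k),\qquad p^k=P\eta^k,\qquad s^k=z^k-\eta^k-w^k .
\]
Step 2 of the algorithm becomes $z^k+\eta^k=\hat u^{k-1}$. By \eqref{proj}, Step 3 becomes $s^k\in\partial g(w^k)$. Together with Step 4, this gives
\begin{equation}\label{basic}
u^k=w^k+\eta^k,\qquad R^k:=\hat u^{k-1}-u^k=z^k-w^k=\eta^k+s^k .
\end{equation}
For $k\ge0$ put $v^k=u^k-u^{k-1}$ and $q^k=u^k-\theta u^{k-1}=\delta u^k+\theta v^k$. Then
\begin{equation}\label{vq}
v^{k+1}=\theta v^k-R^{k+1},\qquad q^{k+1}=q^k-R^{k+1}.
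\end{equation}
Finally, for $k\ge1$ define
\begin{gather*}
G_k=g(w^k)+D^*(\eta^k),\qquad Q_k=\inner{R^k}{u^k},\qquad T_k=\tfrac12\norm{q^k}^2+\tfrac12\theta^2\norm{v^k}^2,\\
V_k=T_k+(1+\theta)\big(G_k-\inner{p^k}{u^k}\big)+\tfrac\delta4G_k .
\end{gather*}
The argument has five steps.

\medskip
Step 1. We show that, for $k\ge1$,
\begin{gather}
\tfrac12(T_k+G_k)\le V_k\le3(T_k+G_k),\label{equiv}\\
V_k-V_{k+1}\ge\tfrac\delta2Q_{k+1}+\tfrac\delta4\norm{v^{k+1}}^2\ge0.\label{decrease}
\end{gather}

We have $\delta^2\norm{u^k}^2=\norm{q^k-\theta v^k}^2\le4T_k$, and $\norm{p^k}^2\le2aG_k\le\delta^2G_k/16$ by \eqref{conj}. Hence
\[
|\inner{p^k}{u^k}|\le\tfrac12\sqrt{T_kG_k}\le\tfrac14(T_k+G_k),
\]
which gives \eqref{equiv}. Since $w^k=Pu^k-p^k$, the same bounds give
\begin{equation}\label{pointwise}
\norm{q^k}^2+\delta^2\norm{u^k}^2+\delta^2\norm{w^k}^2\lesssim V_k .
\end{equation}

By \eqref{basic}, the subgradient inequality and Lemma \ref{standard}(ii),
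\begin{equation}\label{Q}
\begin{split}
Q_k&=\inner{\eta^k+s^k}{w^k}+\inner{z^k-w^k}{\eta^k}\\
&=\inner{s^k}{w^k}+\inner{z^k}{\eta^k}\ge G_k+D(z^k).
\end{split}
\end{equation}
In the same way, from $s^{k+1}\in\partial g(w^{k+1})$ and $z^{k+1}\in\partial D^*(\eta^{k+1})$,
\begin{align*}
\inner{R^{k+1}}{v^{k+1}}&=\inner{\eta^{k+1}+s^{k+1}}{w^{k+1}-w^k}+\inner{z^{k+1}-w^{k+1}}{\eta^{k+1}-\eta^k}\\
&\ge G_{k+1}-G_k+\inner{\eta^k}{w^{k+1}}-\inner{\eta^{k+1}}{w^k}.
\end{align*}
Because $w^k=Pu^k-p^k\in\cN$, the last two terms equal $\inner{p^k}{u^{k+1}}-\inner{p^{k+1}}{u^k}$. Therefore
\begin{equation}\label{key}
\begin{split}
\inner{R^{k+1}}{v^{k+1}}\ge{}&\big(G_{k+1}-\inner{p^{k+1}}{u^{k+1}}\big)-\big(G_k-\inner{p^k}{u^k}\big)\\
&+\inner{p^k+p^{k+1}}{v^{k+1}} .
\end{split}
\end{equation}
Next, square the identities $q^k=q^{k+1}+R^{k+1}$ and $\theta v^k=v^{k+1}+R^{k+1}$, and discard $\norm{R^{k+1}}^2$. As $1-\theta^2=(1+\theta)\delta$, we find
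\[
T_k-T_{k+1}\ge\delta Q_{k+1}+(1+\theta)\Big[\tfrac\delta2\norm{v^{k+1}}^2+\inner{R^{k+1}}{v^{k+1}}\Big].
\]
We insert \eqref{key} and use
\begin{align*}
|\inner{p^k+p^{k+1}}{v^{k+1}}|&\le\tfrac\delta4\norm{v^{k+1}}^2+\tfrac1\delta\norm{p^k+p^{k+1}}^2\\
&\le\tfrac\delta4\norm{v^{k+1}}^2+\tfrac\delta8(G_k+G_{k+1}).
\end{align*}
Since $1\le1+\theta\le2$, the result is
\[
V_k-V_{k+1}\ge\delta Q_{k+1}+\tfrac\delta4\norm{v^{k+1}}^2-\tfrac\delta2G_{k+1}.
\]
Now \eqref{decrease} follows from \eqref{Q}.

\medskip
Step 2. We show that
\begin{equation}\label{initial}
\norm{u^0}^2\le4\mathcal E_0,\qquad V_1\lesssim\delta^2\mathcal E_0,\qquad Q_1\lesssim\delta\mathcal E_0 .
\end{equation}

The first bound follows from $u^0=x^0-x^*-r^{-1}F(x^*)$ and Lemma \ref{twoconst}. The same lemma, (A2) and Young's inequality give
\begin{equation}\label{fupper}
f(x)\le2f(x^*)+L_0\norm{x-x^*}^2,\qquad x\in\cN .
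\end{equation}
Let $z$ and $w$ denote the first iterates of the algorithm before translation. The point $z$ minimizes $f+\frac r2\norm{\cdot-x^0}^2$, so $\norm{z-x^0}^2\le2f(x^0)/r\le4a\mathcal E_0$. Since $x^0\in\cC\cap\cN$, we have $\norm{w-x^0}\le2\norm{z-x^0}$. Hence $\norm{R^1}^2\lesssim a\mathcal E_0$ and, by convexity and \eqref{fupper},
\[
rg(w^1)=\inner{F(x^*)}{w-x^*}\le f(w)\lesssim L_0\mathcal E_0 .
\]
Put $x'=2x^0-x^*$. Then $z-x^*=(x'-z)+2(z-x^0)$, and $\inner{F(z)}{z-x^0}\le0$ because $F(z)=r(x^0-z)$. Thus
\[
rD^*(\eta^1)=f(x^*)-f(z)+\inner{F(z)}{z-x^*}\le f(x^*)+f(x')\lesssim L_0\mathcal E_0 .
\]
So $G_1\lesssim a\mathcal E_0$. As $v^1=-R^1$, $q^1=\delta u^0-R^1$, $Q_1\le\norm{R^1}\norm{u^0}$ and $a\le\delta^2$, we obtain \eqref{initial} from \eqref{equiv}.

\medskip
Step 3. We prove (i). Let $\bar z$ and $\bar w$ be the averages of $z^j$ and $w^j$ over $1\le j\le k$. By \eqref{basic} and \eqref{vq}, $\bar z-\bar w=(q^0-q^k)/k$, where $q^0=\delta u^0$. Convexity and \eqref{Q} give
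\begin{align*}
D(\bar w)+g(\bar w)&\le D(\bar z)+g(\bar w)-\inner{\nabla D(\bar w)}{\bar z-\bar w}\\
&\le\frac1k\Big(\sum_{j=1}^kQ_j+\norm{\nabla D(\bar w)}\,\norm{q^0-q^k}\Big).
\end{align*}
By \eqref{decrease}, \eqref{pointwise} and \eqref{initial},
\[
\sum_{j\ge1}Q_j\lesssim\delta\mathcal E_0,\qquad\norm{q^0-q^k}^2\lesssim\delta^2\mathcal E_0,\qquad\norm{\bar w}^2\lesssim\mathcal E_0 .
\]
Lemma \ref{twoconst} gives $\norm{\nabla D(\bar w)}\le r^{-1}\sqrt{LL_0}\,\norm{\bar w}$. Multiplying by $r$ proves (i).

\medskip
Step 4. Fix $j\ge1$, and write $V=V_j$ and $d^k=w^k-w^{k-1}$ for $k\ge2$. We show that there is an index $i$ such that
\begin{equation}\label{slow}
j+2\le i\le j+1+\lceil\delta/a\rceil,\qquad\sum_{k>i}\norm{d^k}^2\lesssim\frac{aV}{\delta^3}.
\end{equation}

Summing \eqref{decrease}, and using \eqref{conj} and \eqref{Q}, we get
\begin{equation}\label{sums}
\sum_{k>j}\Big(Q_k+\norm{v^k}^2+g(w^k)+\frac1a\norm{p^k}^2+b\norm{\eta^k}^2\Big)\lesssim\frac V\delta .
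\end{equation}
Since $d^k=Pv^k-p^k+p^{k-1}$, it follows that $\sum_{k\ge j+2}\big(\norm{d^k}^2+2g(w^k)\big)\lesssim V/\delta$. Among the $\lceil\delta/a\rceil$ indices allowed in \eqref{slow}, there is therefore one with
\begin{equation}\label{goodindex}
\norm{d^i}^2+2g(w^i)\lesssim aV/\delta^2 .
\end{equation}
For $k>i$, take the inner product of the identity $v^k-\theta v^{k-1}+\eta^k+s^k=0$ with $d^k\in\cN$. With $\pi^k=2p^k-(1+\theta)p^{k-1}+\theta p^{k-2}$, the subgradient inequality gives
\[
\inner{d^k-\theta d^{k-1}+\pi^k}{d^k}+g(w^k)-g(w^{k-1})\le0 .
\]
By Young's inequality,
\[
\delta\norm{d^k}^2+\big[\theta\norm{d^k}^2+2g(w^k)\big]\le\big[\theta\norm{d^{k-1}}^2+2g(w^{k-1})\big]+\delta^{-1}\norm{\pi^k}^2 .
\]
By \eqref{sums}, $\sum_{k>i}\norm{\pi^k}^2\lesssim aV/\delta$. Summing over $k>i$ and using \eqref{goodindex} proves \eqref{slow}.

\medskip
Step 5. We prove (ii). Let $\kappa=L_0/\mu\ge1$, so that $K=\kappa\delta/b$. Put
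\[
\varphi^k=\nabla D(w^k),\qquad\psi^k=q^k-\delta w^k=\delta\eta^k+\theta v^k .
\]
From \eqref{sums} and $b\le\delta^2$,
\begin{equation}\label{psi}
\sum_{k>j}\norm{\psi^k}^2\lesssim\delta V/b .
\end{equation}
By convexity, $D(z^k)\ge D(w^k)+\inner{\varphi^k}{R^k}$. By \eqref{vq}, $-R^k=\delta d^k+\psi^k-\psi^{k-1}$ for $k\ge2$. Hence \eqref{Q} gives
\[
D(w^k)+g(w^k)\le Q_k+\delta\inner{\varphi^k}{d^k}+\inner{\varphi^k}{\psi^k-\psi^{k-1}} .
\]
As $d^k\in\cN$, \eqref{grad} implies $\delta\inner{\varphi^k}{d^k}\le\frac12D(w^k)+a\delta^2\norm{d^k}^2$. Condition (A3) says that $D+g\ge\frac a{2\kappa}\norm\cdot^2$. Summing by parts over $i<k\le n$, we obtain
\begin{align*}
\frac a{4\kappa}\sum_{k=i+1}^n\norm{w^k}^2\le{}&\sum_{k>i}\big(Q_k+a\delta^2\norm{d^k}^2\big)+\inner{\varphi^n}{\psi^n}-\inner{\varphi^i}{\psi^i}\\
&-\sum_{k=i+1}^n\inner{\varphi^k-\varphi^{k-1}}{\psi^{k-1}} .
\end{align*}
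The first sum on the right is $\lesssim V/\delta$, by \eqref{slow} and \eqref{sums}. The two boundary terms are $\lesssim\sqrt{a/b}\,V/\delta$ in modulus, by \eqref{grad} and \eqref{pointwise}. By \eqref{grad}, \eqref{slow}, \eqref{psi} and the Cauchy--Schwarz inequality, the modulus of the last sum is
\[
\lesssim\Big(\frac ab\cdot\frac{aV}{\delta^3}\cdot\frac{\delta V}b\Big)^{1/2}=\frac{aV}{b\delta}.
\]
Since $a\ge b$, letting $n\to\infty$ yields
\begin{equation}\label{wsum}
\delta^2\sum_{k>i}\norm{w^k}^2\lesssim\kappa\delta V/b=KV .
\end{equation}

By \eqref{equiv} and \eqref{Q}, $V_k\lesssim\delta^2\norm{w^k}^2+\norm{\psi^k}^2+\norm{v^k}^2+Q_k$. Thus \eqref{sums}, \eqref{psi} and \eqref{wsum} give $\sum_{k>i}V_k\lesssim KV$. The number of indices $j\le k\le i$ is $\lesssim\delta/a\le K$, and $V_k\le V$ for each of them. So there is an absolute constant $C_1\ge1$ such that
\[
\sum_{k\ge j}V_k\le C_1KV_j\qquad\text{for all }j\ge1 .
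\]
Let $n=\lfloor eC_1K\rfloor$, which is positive because $K\ge32$. As $V_k$ is nonincreasing, $(n+1)V_{j+n}\le C_1KV_j$, and therefore $V_{j+n}\le V_j/e$. Hence $V_k\le V_1e^{1-k/n}$ for all $k\ge1$. Together with \eqref{pointwise} and \eqref{initial}, this proves (ii). \qed

\begin{thebibliography}{99}
\bibitem{AlC} A. L. Allan and S. N. Cohen, Pathwise stochastic control with applications to robust filtering, Ann. Appl. Probab. 30 (2020), 2274--2310.
\bibitem{AA01} F. Alvarez and H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), 3--11.
\bibitem{AC20} H. Attouch and A. Cabot, Convergence of a relaxed inertial proximal algorithm for maximally monotone operators, Math. Program. 184 (2020), 243--287.
\bibitem{AM} H. Attouch and P.-E. Maing\'e, Asymptotic behavior of second-order dissipative evolution equations combining potential with non-potential effects, ESAIM Control Optim. Calc. Var. 17 (2011), 836--857.
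\bibitem{BC} H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.
\bibitem{BCH} R. I. Bo\c{t}, E. R. Csetnek and C. Hendrich, Inertial Douglas--Rachford splitting for monotone inclusion problems, Appl. Math. Comput. 256 (2015), 472--487.
\bibitem{BLP} E. L. Buscaglia, P. A. Lotito and L. A. Parente, An asymmetric inexact progressive decoupling algorithm for linkage monotone inclusions with applications to stochastic variational inequalities, arXiv:2611.41470.
\bibitem{CMP} F. Caffier, P. Malisani and L. Pfeiffer, Douglas--Rachford splitting method for nonconvex stochastic optimal control, arXiv:2610.31502.
\bibitem{CHZ} J. Chen, Z. Huang and H. Zhang, Strong convergence of relaxed inertial inexact progressive hedging algorithm for multi-stage stochastic variational inequality problems, arXiv:2412.05928.
\bibitem{DFG} J. Diehl, P. K. Friz and P. Gassiat, Stochastic control with rough paths, Appl. Math. Optim. 75 (2017), 285--315.
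\bibitem{EB92} J. Eckstein and D. P. Bertsekas, On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators, Math. Program. 55 (1992), 293--318.
\bibitem{GB} P. Giselsson and S. Boyd, Linear convergence and metric selection for Douglas--Rachford splitting and ADMM, IEEE Trans. Automat. Control 62 (2017), 532--544.
\bibitem{PSB} P. Patrinos, L. Stella and A. Bemporad, Douglas--Rachford splitting: complexity estimates and accelerated variants, arXiv:1407.6723.
\bibitem{PL} C. Poon and J. Liang, Geometry of first-order methods and adaptive acceleration, arXiv:2003.03910.
\bibitem{QL} G. Qu and N. Li, On the exponential stability of primal-dual gradient dynamics, IEEE Control Syst. Lett. 3 (2019), 43--48.
\bibitem{RS19} R. T. Rockafellar and J. Sun, Solving monotone stochastic variational inequalities and complementarity problems by progressive hedging, Math. Program. 174 (2019), 453--471.
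\bibitem{RW91} R. T. Rockafellar and R. J.-B. Wets, Scenarios and policy aggregation in optimization under uncertainty, Math. Oper. Res. 16 (1991), 119--147.
\bibitem{RW17} R. T. Rockafellar and R. J.-B. Wets, Stochastic variational inequalities: single-stage to multistage, Math. Program. 165 (2017), 331--360.
\bibitem{YZ} Z. You and H. Zhang, A prediction-correction ADMM for multistage stochastic variational inequalities, arXiv:2205.03756.
\bibitem{ZYS} M. Zhang, L. Yang and J. Sun, A variable-metric inexact progressive hedging algorithm with a lagged stopping criterion for multistage stochastic variational inequalities, arXiv:2611.13547.
\bibitem{ZW} R. Y. Zhang and J. K. White, GMRES-accelerated ADMM for quadratic objectives, SIAM J. Optim. 28 (2018), 3025--3056.
\end{thebibliography}

\end{document}
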